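# THE MINIMAX REGRET AND THE OPTIMAL ORDER OF NONLINEAR SHRINKAGE FOR A LARGE-DIMENSIONAL PRECISION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $p\times p$ precision matrix under quadratic loss from $n$ normal observations, assuming that the population eigenvalues lie in a fixed interval and that $p/n$ exceeds a constant depending on this interval. Regret is measured against the best rotation-equivariant estimator that knows the population eigenvalues. If $n^{m+2}/p^m\to\infty$ and $n^{m+3}/p^{m+1}\to0$ for an integer $m\ge0$, the minimax regret over all estimators is asymptotically $(m+1)(m+4)/n^2$. It is attained by a polynomial of order $m$ in the Moore-Penrose inverse of the sample covariance matrix, and no lower order attains even the rate. Throughout the range considered, the minimax regret is of order $n^{-2}(1+\log n/\log(p/n))^2$. The proof rests on a finite-sample approximation of the best equivariant estimator.

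*2020 Mathematics Subject Classification.* Primary 62H12, 62C20; Secondary 60B20, 15A09.

*Key words and phrases.* Moore-Penrose inverse, nonlinear shrinkage, minimax regret, equivariant estimation, U-statistics, high-dimensional asymptotics.

## 1. Introduction

A nonlinear shrinkage estimator keeps the eigenvectors of the sample covariance matrix and replaces its eigenvalues. The best replacement depends on the unknown population spectrum. Its high-dimensional limit follows from the eigenvector overlap formula of Ledoit and Péché [12], and it can be estimated consistently (see [13], [14]).

When the dimension $p$ exceeds the sample size $n$, Bodnar and Parolya [4] proposed to estimate the precision matrix by a polynomial of order $m$ in the Moore-Penrose inverse of the sample covariance matrix. Building on [3], they estimated the best coefficients consistently for each fixed $m$, and their simulations suggest that a small order is enough. Bodnar, Derumigny and Parolya [2] later showed that suitably slowly increasing orders converge to the oracle shrinkage formula. Two questions remain. Which order is right for given $n$ and $p$? And is anything lost by using a polynomial instead of an arbitrary estimator?

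Consistency cannot decide these questions, so we compare estimators by their regret. As in Robbins' compound decision theory [18], the benchmark is the best equivariant rule that knows the parameter up to symmetry. Here it is the Bayes rule for known eigenvalues and Haar distributed eigenvectors, which is also the target in [19]. Regret bounds for normal and Poisson means are given in [17]. For covariance matrices, the closest quantitative work is that of Lin and Pan [15]. In the proportional regime and under regularity conditions, they control individual eigenvector overlaps to accuracy nearly $n^{-1/2}$ in the bulk and deduce upper bounds on the loss of shrinkage estimators. The regret studied here is of order $n^{-2}$ up to logarithms, and it requires a much finer description of the conditional means of the overlaps.

We answer both questions for normal data with a bounded spectrum and sufficiently large $p/n$. The minimax regret follows a staircase whose first steps are shown below. Its heights do not depend on the interval containing the population eigenvalues.

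| Regime | Smallest order attaining the minimax regret | Limit of $n^2\times$ minimax regret |
|---|---|---|
| $n^3\ll p$ | 0 | 4 |
| $n^2\ll p\ll n^3$ | 1 | 10 |
| $n^{5/3}\ll p\ll n^2$ | 2 | 18 |
| $n^{3/2}\ll p\ll n^{5/3}$ | 3 | 28 |

When $p/n$ tends to a sufficiently large constant, the minimax regret is of order $(\log n)^2/n^2$.

The locations of the steps are known from other problems. They separate the middle-scale regimes of the Wishart distribution found by Chételat and Wells [5], and they are the sample sizes at which the cycle statistics of Kong and Valiant [10] start to estimate successive population moments. We use these statistics in our estimator. In the worst case the $k$-th moment costs $2k/n^2$, and an estimator of order $m$ pays for $k=2,\dots,m+2$.

Section 2 states the main result. Section 2.1 approximates the best equivariant estimator, and Section 2.2 constructs the bona fide estimator. Section 3 proves finite-sample upper and lower bounds, from which the main result follows. Section 4 concludes.

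## 2. Higher-order nonlinear shrinkage with minimax regret

Let $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_n)$ be the $p\times n$ observation matrix and $\mathbf S=\mathbf Y\mathbf Y^\top/n$. We impose the following assumptions.

**(A1)** The eigenvalues $\sigma_1,\dots,\sigma_p$ of $\boldsymbol\Sigma$ lie in $[1,b]$, where $b>1$ is fixed.

**(A2)** The vectors $\mathbf y_i$ are independent and $N_p(\mathbf 0,\boldsymbol\Sigma)$ distributed.

Any other compact interval in $(0,\infty)$ reduces to (A1) by scaling. If the mean is unknown, the results apply to estimators based on the centered sample covariance matrix, with $n$ its degrees of freedom.

Put $c=p/n$ and $\varepsilon=\sqrt{n/p}$. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $b$ and may change from line to line. Throughout, $n$ and $c$ exceed a sufficiently large constant depending only on $b$.

As in [4], the loss of an estimator $\widehat{\boldsymbol\Pi}$ is $p^{-1}\|\widehat{\boldsymbol\Pi}\boldsymbol\Sigma-\mathbf I\|_F^2$, and its expectation is the risk. Let $\lambda_i,\mathbf u_i$, $i=1,\dots,n$, be the nonzero eigenvalues of $\mathbf S$ and their eigenvectors. An *equivariant estimator* has the form
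$$\widehat{\boldsymbol\Pi}=\varphi_0(\mathbf I-\mathbf S\mathbf S^+)+\sum_{i=1}^n\varphi_i\mathbf u_i\mathbf u_i^\top,\tag{2.1}$$
where each $\varphi_i$ is a function of all the sample eigenvalues. An *estimator of order $m$* is the special case $\alpha_0\mathbf I+\sum_{j=1}^m\alpha_j(\mathbf S^+)^j$, where the $\alpha_j$ are such functions.

The regret $\operatorname{Reg}(\widehat{\boldsymbol\Pi},\boldsymbol\Sigma)$ is the risk of $\widehat{\boldsymbol\Pi}$ minus the smallest risk at $\boldsymbol\Sigma$ of an equivariant estimator. The minimax regret is
$$\mathcal R_{n,p}=\inf_{\widehat{\boldsymbol\Pi}}\ \sup_{\boldsymbol\Sigma}\ \operatorname{Reg}(\widehat{\boldsymbol\Pi},\boldsymbol\Sigma),$$
where the infimum is over all estimators and the supremum is over (A1).

**Theorem 2.1.** *Assume (A1) and (A2), and put $\mu=2\log n/\log(p/n)$. Let $\widehat{\boldsymbol\Pi}_m$ be the estimator of order $m$ defined in (2.16).*

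*(i) Fix an integer $m\ge0$. If $n\to\infty$, $n^{m+2}/p^m\to\infty$ and $n^{m+3}/p^{m+1}\to0$, then*
$$\mathcal R_{n,p}\sim\sup_{\boldsymbol\Sigma}\operatorname{Reg}(\widehat{\boldsymbol\Pi}_m,\boldsymbol\Sigma)\sim\frac{(m+1)(m+4)}{n^2}.$$
*For estimators of order less than $m$, $n^2\sup_{\boldsymbol\Sigma}\operatorname{Reg}\to\infty$.*

*(ii) If $p/n\to\infty$ and $\mu\to\infty$, then $\mathcal R_{n,p}\sim\mu^2/n^2$. This is attained by $\widehat{\boldsymbol\Pi}_m$ for some $m\sim\mu$. For fixed $\delta\in(0,1)$, estimators of order at most $(1-\delta)\mu$ eventually have maximal regret at least $n^{-2+\delta}$.*

*(iii) There is $C_0=C_0(b)$ such that, for all $n\ge C_0$ and $p\ge C_0n$,*
$$C_0^{-1}(1+\mu)^2\le n^2\mathcal R_{n,p}\le C_0(1+\mu)^2.$$
*The upper bound is attained by $\widehat{\boldsymbol\Pi}_m$ for some $m\le2\mu$.*

The proof is completed at the end of Section 3. We begin with two reductions.

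First, the loss is convex and the benchmark is rotation invariant. Averaging $\mathbf O^\top\widehat{\boldsymbol\Pi}(\mathbf O\mathbf Y\mathbf O')\mathbf O$ over orthogonal $\mathbf O,\mathbf O'$ therefore does not increase the maximal regret, and it produces an estimator of the form (2.1). So we consider only equivariant estimators and take $\boldsymbol\Sigma$ diagonal.

Second, write
$$\mathbf G=\mathbf Y^\top\mathbf Y=\sum_{a=1}^p\sigma_a\mathbf g_a\mathbf g_a^\top,$$
where the $\mathbf g_a$ are independent $N_n(\mathbf 0,\mathbf I)$ vectors. Let $\mathbf v_i$ be the unit eigenvector of $\mathbf G$ with eigenvalue $n\lambda_i$, so that $\mathbf u_i=\mathbf Y\mathbf v_i/\sqrt{n\lambda_i}$. For $l=1,2$ define
$$A_{i,l}=\mathbb E[\mathbf u_i^\top\boldsymbol\Sigma^l\mathbf u_i\mid\mathbf G]=\frac1{n\lambda_i}\sum_a\sigma_a^{l+1}\,\mathbf v_i^\top\mathbb E[\mathbf g_a\mathbf g_a^\top\mid\mathbf G]\mathbf v_i,\qquad A_{0,l}=\operatorname{tr}\boldsymbol\Sigma^l-\sum_{i=1}^nA_{i,l}.\tag{2.2}$$
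These quantities depend on $\mathbf G$ only through its eigenvalues, since $\mathbf Y\mathbf O'$ has the law of $\mathbf Y$. Completing the square gives
$$\operatorname{Reg}(\widehat{\boldsymbol\Pi},\boldsymbol\Sigma)=\frac1p\,\mathbb E\sum_{i=0}^nA_{i,2}(\varphi_i-\varphi_i^*)^2,\qquad\varphi_i^*=\frac{A_{i,1}}{A_{i,2}}\in[1/b,1].\tag{2.3}$$
The weights satisfy $1\le A_{i,2}\le b^2$ for $i\ge1$, and $p-n\le A_{0,2}\le\operatorname{tr}\boldsymbol\Sigma^2$.

### 2.1. The best equivariant estimator and its deterministic equivalent

Let $q_k=p^{-1}\operatorname{tr}\boldsymbol\Sigma^k$ and
$$\mathcal K(\omega)=\omega+\frac1n\sum_a\frac{\sigma_a\omega}{\omega-\sigma_a}=\omega+c\sum_{k\ge1}q_k\omega^{1-k},\qquad|\omega|>b.\tag{2.4}$$
The equation for $v(t)$ in [4] is $\mathcal K(-1/v(t))=-t$. We rescale by
$$\beta=\sqrt{cq_2},\qquad s=\beta/\omega,\qquad x=(\lambda-cq_1)/\beta,$$
and regard functions of $\lambda$ as functions of $x$, and functions of $\omega$ as functions of $s$. Note that $1\le\varepsilon\beta\le b$. The equation $\mathcal K(\omega)=\lambda$ becomes $\Xi(s)=x$, where
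$$\Xi(s)=\frac1s+s+r(s),\qquad r(s)=\sum_{k\ge3}\kappa_ks^{k-1},\qquad\kappa_k=\frac{cq_k}{\beta^k}\le(b\varepsilon)^{k-2}\quad(k\ge2).$$

Fix $R=100b$ and write $|F|_\varrho=\sup_{|s|\le\varrho}|F(s)|$. Rouché's theorem applied to $s(\Xi(s)-x)$ gives the following facts about the roots of $\Xi(s)=x$ for complex $x$.

- If $|x|\le1/(16b\varepsilon)$, there are exactly two roots $s_1,s_2$ in $|s|<1/(8b\varepsilon)$.
- If $|x|\le10$, both of them lie in $1/11<|s|<11$.
- If $|x|\ge2R$, there is exactly one root $s_x$ in $|s|\le R$, and $s_x=(1+O(x^{-2}))/x$.

Thus $\omega_1=\beta/s_1$ and $\omega_2=\beta/s_2$ are the two roots of largest modulus of $\mathcal K(\omega)=\lambda$. The third case includes $\lambda=0$ and gives the zero $\omega_0\approx-cq_1$ of $\mathcal K$ of largest modulus. Define
$$f(\lambda)=\frac1{\omega_1+\omega_2+cq_1-\lambda},\qquad f_0=\frac1{d_0},\quad d_0=\omega_0+cq_1,\tag{2.5}$$
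and
$$\bar A_l(\lambda)=\frac1{n\lambda}\sum_a\frac{\sigma_a^{l+1}\omega_1\omega_2}{(\omega_1-\sigma_a)(\omega_2-\sigma_a)}.$$
The last expression is the overlap formula of [12].

We have $\mathcal K(\omega)=\omega+cq_1+n^{-1}\sum_a\sigma_a^2/(\omega-\sigma_a)$. The equations $\mathcal K(\omega_1)=\mathcal K(\omega_2)=\lambda$ therefore give $\bar A_1=\omega_1\omega_2/\lambda$ and $f=\bar A_1/\bar A_2$. Since $|\omega_1|,|\omega_2|>8b$, the function $f$ is analytic and bounded by $C$ on $|x|\le1/(16b\varepsilon)$. On $|x|\le10$,
$$\bar A_2=q_3/q_1+O(\varepsilon),\qquad f=q_2/q_3+O(\varepsilon).\tag{2.6}$$

Let $x_i$ correspond to $\lambda_i$, and let $\Omega=\{\max_i|x_i|\le7\}$. By [11, Lemma 1], a unit vector $\mathbf v$ satisfies $|\mathbf v^\top\mathbf G\mathbf v-pq_1|\le2\sqrt{pq_2t}+2bt$ except with probability $2e^{-t}$. Taking $t=3n$ and a $1/4$-net with at most $9^n$ points gives $\mathbb P(\Omega^c)\le2e^{-n/2}$.

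For random variables $\zeta_1,\dots,\zeta_n$, we write $\zeta_i=O_*(t)$ if $n^{-1}\sum_i\mathbb E[|\zeta_i|^2\mathbb 1_\Omega]\le Ct^2$. For a single variable, $\zeta=O_*(t)$ means $\mathbb E[|\zeta|^2\mathbb 1_\Omega]\le Ct^2$.

**Theorem 2.2.** *Under (A1) and (A2), for $n\ge C$ and $p\ge Cn$,*
$$A_{i,l}=\bar A_l(\lambda_i)+O_*(\varepsilon/n),\qquad\varphi_i^*=f(\lambda_i)+O_*(\varepsilon/n),\qquad\varphi_0^*=f_0+O_*(1/p).$$
*In particular, the rule that uses (2.5) on $\Omega$ and equals $\mathbf I$ otherwise has regret $O(p^{-2}+e^{-n/2})$.*

The next lemma will be applied once across variables and once across observations. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ be independent $N_N(\mathbf 0,\mathbf I)$ vectors and $\mathbf D_t=\boldsymbol\xi_t\boldsymbol\xi_t^\top-\mathbf I$. For a multilinear function $\Phi$ of $j\ge1$ matrices, let $\mathsf U[\Phi]$ be the average of $\Phi(\mathbf D_{t_1},\dots,\mathbf D_{t_j})$ over the $(M)_j=M(M-1)\cdots(M-j+1)$ tuples of distinct indices. These statistics are centered, and those of different degrees are uncorrelated.

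**Lemma 2.3.** *(a) Let $\Phi=\operatorname{tr}(\mathbf D_1\mathbf B_1\cdots\mathbf D_j\mathbf B_j)$ and $\Phi'=\operatorname{tr}(\mathbf D_1\mathbf B_1'\cdots\mathbf D_j\mathbf B_j')$, with diagonal $\mathbf B_i,\mathbf B_i'$. Then*
$$\Big|(M)_j\,\mathbb E\,\mathsf U[\Phi]\mathsf U[\Phi']-\sum_\tau\prod_i\operatorname{tr}(\mathbf B_i\mathbf B'_{\tau(i)})\Big|\le2jN^j\big(e^{j^2/N}-1\big)\prod_i\|\mathbf B_i\|\|\mathbf B_i'\|,$$
*where $\tau$ runs through the $2j$ maps $i\mapsto i_0\pm i$ modulo $j$, counted with multiplicity.*

*(b) If $\Phi=\mathbf D_1\cdots\mathbf D_j$, or $\Phi=\mathbf D_1\cdots\mathbf D_k\operatorname{tr}(\mathbf D_{k+1}\cdots\mathbf D_j)$ with $0\le k<j$, then*
$$(M)_j\,\mathbb E\|\mathsf U[\Phi]\|_F^2\le2jN^{j+1}e^{(j+1)^2/N}.$$

*Proof of Lemma 2.3:* Only pairs of tuples that are permutations of each other contribute, and $\mathbb E D_{gh}D_{g'h'}=\delta_{gg'}\delta_{hh'}+\delta_{gh'}\delta_{hg'}$. Hence $(M)_j\mathbb E\,\mathsf U[\Phi]\mathsf U[\Phi']$ is a sum over the $2^jj!$ bijections between the $2j$ index positions of $\Phi$ and those of $\Phi'$ that keep together the two positions of each $\mathbf D$.

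The matrices $\mathbf B_i$ define a perfect matching $\mathfrak m$ of the positions of $\Phi$. A bijection carries the corresponding matching of $\Phi'$ to a second matching $\mathfrak m'$. Its contribution is a product of traces, one for each cycle of $\mathfrak m\cup\mathfrak m'$.

Two bijections with the same $\mathfrak m'$ differ by one of the $2j$ symmetries of the trace $\Phi'$. Those with $\mathfrak m'=\mathfrak m$ give the sum over $\tau$. The others are bounded using
$$\sum_{\mathfrak m'}N^{\#\text{cycles}}=N(N+2)\cdots(N+2j-2)\le N^je^{j^2/N}.$$

For (b), add two positions for the outer indices, which every bijection fixes. The matchings now have $j+1$ pairs, and there are still at most $2j$ symmetries. □

*Proof of Theorem 2.2:* **Step 1: conditional expectations as U-statistics.** Fix $a$. The matrix $\mathbf Y$ without its row $a$ is distributed as $\mathbf X+\mathbf B$, where $\mathbf X$ has independent standard normal entries and is independent of $\mathbf B$. This uses $\boldsymbol\Sigma\ge\mathbf I$. As in the classical reduction of the noncentral Wishart law (see [16]), rotate the rows, given $\mathbf B$, so that at most $n$ rows of $\mathbf B$ are nonzero. We may thus realize $(\mathbf g_a,\mathbf G)$ in such a way that
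$$\mathbf G=\sum_{t=1}^M\boldsymbol\xi_t\boldsymbol\xi_t^\top+\mathbf G',\qquad M=p-n-1,\tag{2.7}$$
where the standard normal vectors $\boldsymbol\xi_t\in\mathbb R^n$ are independent of $(\mathbf g_a,\mathbf G')$.

For small symmetric $\mathbf T$, put $\mathbf Z=(\mathbf I-2\mathbf T)^{-1}-\mathbf I$. We say that a square-integrable function $\mathbf H$ of $\mathbf G$ has the *symbol* $F(\mathbf Z)$ if
$$\mathbb E[\mathbf He^{\operatorname{tr}\mathbf T\mathbf G}]=F(\mathbf Z)\,\mathbb Ee^{\operatorname{tr}\mathbf T\mathbf G}.$$
The symbol determines $\mathbf H$, by uniqueness of Laplace transforms.

Under the measure tilted by $e^{\operatorname{tr}\mathbf T\mathbf G}$, the $\mathbf D_t$ are independent with mean $\mathbf Z$. So $\mathbb E[\mathsf U[\Phi]\mid\mathbf G]$ has the symbol $\Phi(\mathbf Z,\dots,\mathbf Z)$. Put $J=\lfloor\sqrt n\rfloor$, and measure random matrices in the norm $(n^{-1}\mathbb E\|\cdot\|_F^2)^{1/2}$. By Lemma 2.3(b) and Jensen's inequality, each monomial $\mathbf Z^j$ or $\mathbf Z^k\operatorname{tr}\mathbf Z^{j-k}$ with $k<j\le J$ is the symbol of a matrix with norm at most
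$$C\sqrt j\,(\sqrt2\,\varepsilon)^j.\tag{2.8}$$
Let $\mathbf H_j$ have the symbol $\mathbf Z^j$, with $\mathbf H_0=\mathbf I$.

Put $\theta_a=\sigma_a-1$, and relate the scalar variables by $\omega=1+1/Z$. The matrix $\mathbb E[\mathbf g_a\mathbf g_a^\top\mid\mathbf G]$ has the symbol $(\mathbf I-2\sigma_a\mathbf T)^{-1}=F_a(\mathbf Z)$, where
$$F_a=\frac\omega{\omega-\sigma_a}=1+\sigma_a\sum_{j\ge1}\theta_a^{j-1}Z^j.$$
For $j\le J$, the Taylor remainder of $Z^jF_a$ after degree $J$ is $\theta_a^{J-j}Z^J(F_a-1)$. It is the symbol of
$$\theta_a^{J-j}\,\mathbb E\big[\mathsf U[\mathbf D_1\cdots\mathbf D_J](\mathbf g_a\mathbf g_a^\top-\mathbf I)\mid\mathbf G\big],\quad\text{whose norm is at most}\quad C\sqrt n\,(2b\varepsilon)^J.\tag{2.9}$$
Here we used $\mathbb E(\mathbf g_a\mathbf g_a^\top-\mathbf I)^2=(n+1)\mathbf I$.

**Step 2: a recursion.** We derive an identity of Stein-Haff type (cf. [7]). Multiplication by $\mathbf G$ corresponds to differentiation in $\mathbf T$, and $d\mathbf Z=2(\mathbf I+\mathbf Z)\,d\mathbf T\,(\mathbf I+\mathbf Z)$. For symmetric $\mathbf A,\mathbf B$, a term $\mathbf A\,d\mathbf T\,\mathbf B$ in $d(\mathbf Z^j)$ contributes $(\mathbf A\mathbf B+\mathbf A\operatorname{tr}\mathbf B)/2$ to the matrix product. Hence $\mathbf H_j\mathbf G$ has the symbol
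$$\mathbf Z^j\sum_a\sigma_aF_a(\mathbf Z)+j\mathbf Z^{j-1}(\mathbf I+\mathbf Z)^2+\sum_{k=0}^{j-1}\mathbf Z^k(\mathbf I+\mathbf Z)\operatorname{tr}[\mathbf Z^{j-1-k}(\mathbf I+\mathbf Z)].$$
For $j\ge1$, the term containing $\operatorname{tr}\mathbf I$ is $nZ^j\omega$. Therefore the symbol of $\mathbf H_j\mathbf G/n$ is $Z^j\mathcal K-\mathbb 1_{j=0}\,\omega$, plus $1/n$ times a sum of at most $8j$ monomials of degrees between $j-1$ and $j+1$.

For a power series $F=\sum F_jZ^j$, define
$$\ell_i(F)=\sum_{j\le J}F_j\,\mathbf v_i^\top\mathbf H_j\mathbf v_i,\qquad\Delta_{ij}=\ell_i\big(Z^j(\mathcal K-\lambda_i)-\mathbb 1_{j=0}\,\omega\big).$$
We claim that
$$\Delta_{ij}=O_*\big((3\varepsilon)^{j-1}/n\big)\quad\text{for all }j\ge0.\tag{2.10}$$

For $j\le J/2$, use the symbol above and $\mathbf G\mathbf v_i=n\lambda_i\mathbf v_i$. The monomials contribute $O_*((2\varepsilon)^{j-1}/n)$ by (2.8). By (2.9), truncation contributes $O_*(c\sqrt n(2b\varepsilon)^J)$, which is within (2.10) because $\varepsilon$ is small.

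For $j>J/2$, write $\mathcal K-\lambda_i=1/Z+\sum_{l\ge0}k_lZ^l$. On $\Omega$ we have $|k_0|\le C/\varepsilon$, and $|k_l|\le cb^{l+1}$ for $l\ge1$. So (2.8) gives $\Delta_{ij}=O_*((2\varepsilon)^{j-1})$. This suffices, since $n\le C(3/2)^j$ in this range.

**Step 3: solving the recursion.** Let $F$ be analytic on $|s|\le R$. For $|x|\le7$, define the divided difference
$$\Lambda_x(F)=\frac{s_1F(s_1)-s_2F(s_2)}{s_1-s_2}.$$
Subtract from $sF(s)$ its linear interpolant at $s_1,s_2$, and divide by $s(\Xi(s)-x)$. The quotient $Q$ is analytic, and $|Q|_R\le C|F|_R$ by the maximum principle. Evaluation at $s=0$ identifies the constant term of the interpolant as $-Q(0)$. Thus
$$F-\Lambda_x(F)=\beta^{-1}\big(Q\,(\mathcal K-\lambda)-Q(0)\,\omega\big).$$
The disc $|Z|\le6\varepsilon$ lies inside $|s|\le R$, so the Taylor coefficients of $Q$ in $Z$ are at most $C|F|_R(6\varepsilon)^{-j}$. Taking $x=x_i$, applying $\ell_i$ and using (2.10), we obtain
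$$\ell_i(F)=\Lambda_{x_i}(F)+O_*(|F|_R/n).\tag{2.11}$$

Now $|F_a-1|_R\le C\varepsilon$ and $\Lambda_x(F_a)=\omega_1\omega_2/((\omega_1-\sigma_a)(\omega_2-\sigma_a))$. Also $n\lambda_i\ge p/2$ on $\Omega$. Apply (2.11) to $F_a-1$ and use (2.2) and (2.9). This proves the first two assertions.

**Step 4: the null space.** By (2.8), $\operatorname{tr}\mathbf H_j=O_*((2\varepsilon)^j)$ for $1\le j\le J$. Averaging (2.11) over $i$ therefore gives
$$n^{-1}\sum_i\Lambda_{x_i}(F)=F(0)+O_*(|F|_R/n).$$
For $|z|\ge2R$, apply this to
$$F^z(s)=\frac{sF(s)-s_zF(s_z)}{s(z-\Xi(s))}.$$
This function is analytic on $|s|\le R$ and bounded there by $C|F|_R/|z|$. It satisfies $F^z(0)=s_zF(s_z)$ and $\Lambda_x(F^z)=\Lambda_x(F)/(z-x)$. Hence
$$\frac1n\sum_i\frac{\Lambda_{x_i}(F)}{z-x_i}=s_zF(s_z)+O_*\Big(\frac{|F|_R}{n|z|}\Big).\tag{2.12}$$

Take $F=F_a$ and $z=-cq_1/\beta$. Then $n^{-1}\sum_i\Lambda_{x_i}(F_a)/\lambda_i=1/(\sigma_a-\omega_0)+O_*(1/p)$, and (2.2) gives
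$$A_{0,l}=\omega_0\sum_a\frac{\sigma_a^l}{\omega_0-\sigma_a}+O_*(1).$$
Since $\mathcal K(\omega_0)=0$, the main terms are $-n\omega_0$ for $l=1$ and $-n\omega_0d_0$ for $l=2$. This proves the third assertion. It also shows that $d_0\in[1,b]$ and $d_0=q_2/q_1+O(\varepsilon)$. The regret bound follows from (2.3). □

### 2.2. Bona fide estimator based on the Moore-Penrose inverse

In $|s|\le R$, the function $\Xi$ has two critical points $s_\pm=\pm1+O(\varepsilon)$. Let $x_\pm$, equivalently $\lambda_\pm$, be the critical values. The variable
$$y=\frac{2(\lambda_++\lambda_-)-4\lambda_+\lambda_-/\lambda}{\lambda_+-\lambda_-}\tag{2.13}$$
is affine in $1/\lambda$ and equals $\pm2$ at $\lambda_\pm$. For bounded $x$ we have $y=x+O(\varepsilon)$.

Let $U_j$ be the Chebyshev polynomials defined by $U_j(w+1/w)=(w^{j+1}-w^{-j-1})/(w-w^{-1})$. They are orthonormal for the semicircle inner product $\langle g,h\rangle=(2\pi)^{-1}\int_{-2}^2gh\sqrt{4-y^2}\,dy$. The space $V_m=\operatorname{span}(\lambda^{-1},\dots,\lambda^{-m})$ has the basis $\phi_j=(cq_1/\lambda)U_j(y)$, $0\le j<m$. A projection onto $V_m$ is given by
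$$\mathcal Pg=\frac1\lambda\sum_{j<m}\langle\lambda g,U_j\rangle U_j(y).$$

**Lemma 2.4.** *There is a function $w(s)=s+O(\varepsilon)$, analytic on $|s|\le R$ and real on the real axis, such that $y=w+1/w$ when $x=\Xi(s)$. Moreover, for $g$ analytic on $|x|\le2R$,*
$$\frac1n\sum_ig(x_i)=\rho(g)+O_*\Big(\frac{\sup|g|}n\Big),\qquad\rho(g)=\frac1{2\pi\mathrm i}\oint_{|z|=2R}g(z)s_z\,dz.\tag{2.14}$$
*The functional $\rho$ is a measure with density $1+O(\varepsilon)$ with respect to the semicircle law in $y$.*

*Proof of Lemma 2.4:* Write $s(\Xi(s)-x_\pm)=(s-s_\pm)^2h_\pm(s)$. The maximum principle gives $h_\pm=1+O(\varepsilon)$. With $h=(\lambda_-h_+/\lambda_+h_-)^{1/2}$, define $w$ by
$$\frac{w-1}{w+1}=\frac{s-s_+}{s-s_-}\,h(s).$$
The square of the right-hand side is $(y-2)/(y+2)$, so $y=w+1/w$. Solving for $w$ gives $w=s+O(\varepsilon)$.

Formula (2.14) follows from (2.12) with $F=1$ and Cauchy's formula. Substitute $z=\Xi(s)$ and move the contour to $|w|=1$. This yields $\rho(g)=\pi^{-1}\int_{x_-}^{x_+}g\operatorname{Im}s\,dx$, with $s$ on the upper half of the contour. There $\operatorname{Im}s=(1+O(\varepsilon))\operatorname{Im}w$ and $2\operatorname{Im}w=\sqrt{4-y^2}$. □

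It follows that, in operator norm,
$$\Big(\frac1n\sum_i\phi_j(\lambda_i)\phi_k(\lambda_i)\Big)_{j,k<m}=\mathbf I+O(\varepsilon)+O_*(C^m/n).\tag{2.15}$$

We now define the estimator. The cycle statistic (cf. [10])
$$\tilde q_k=\frac1{p\,(n)_k}\sum_{i_1,\dots,i_k\ \text{distinct}}G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ki_1}$$
is unbiased for $q_k$. Let $\hat q_k=\mathbb E[\tilde q_k\mid\mathbf S]$ be its average over orthogonal conjugations of $\mathbf G$. This is a polynomial in $\operatorname{tr}\mathbf S,\dots,\operatorname{tr}\mathbf S^k$. For example,
$$\hat q_1=\frac{\operatorname{tr}\mathbf S}p,\qquad\hat q_2=\frac{n^2}{p(n-1)(n+2)}\Big(\operatorname{tr}\mathbf S^2-\frac{(\operatorname{tr}\mathbf S)^2}n\Big).$$

Put $K=2m+2$ and $\widehat{\mathcal K}(\omega)=\omega+c\sum_{k\le K}\hat q_k\omega^{1-k}$. Compute $\hat f$, $\hat d_0$, $\hat\lambda_\pm$ and $\widehat{\mathcal P}$ from $\widehat{\mathcal K}$ and $\hat q_1$, always using the roots and critical points of largest modulus. Let $1/\hat\alpha_0$ be the point of $[1,b]$ closest to $\hat d_0$. Define
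$$\widehat{\boldsymbol\Pi}_m=\hat\alpha_0\mathbf I+\sum_{j=1}^m\hat\alpha_j(\mathbf S^+)^j,\qquad\text{where}\quad\sum_{j=1}^m\hat\alpha_j\lambda^{-j}=\widehat{\mathcal P}(\hat f-\hat\alpha_0).\tag{2.16}$$
Two safeguards complete the definition. If $\hat d_0$ is not a uniquely defined real number, take $\hat\alpha_0=1$. If another ingredient is undefined, or if (2.16) has an eigenvalue outside $[1/(2b),2]$, use $\hat\alpha_0\mathbf I$.

This estimator has the form proposed in [4], but its coefficients are computed differently. Two lemmas describe their sensitivity and their variance.

**Lemma 2.5.** *Replace $\mathcal K$ by $\mathcal K+\beta e(s)$ and $cq_1$ by $cq_1+\beta e(0)$, where $e$ is analytic and real on the real axis. Mark the resulting quantities by a tilde.*

*(a) If $|e|_R\le\varepsilon/C$, then $\tilde x_\pm=x_\pm+O(|e|_R)$ and, on $|x|\le10$,*
$$\tilde f-f=-\beta f^2\,\mathcal Te+O(|e|_R^2/\varepsilon^2),\qquad\mathcal Te=e(0)+\sum_{i=1,2}\frac{e(s_i)}{s_i^2\,\Xi'(s_i)}=O(|e|_R).$$

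*(b) Let $\varrho\in(0,1)$ be a constant depending only on $b$. If $|e|_\varrho\le1$, then $\tilde d_0-d_0=d_0e'(0)+O(\varepsilon|e|_\varrho)$.*

*Proof of Lemma 2.5:* The critical points are simple, which gives the statement on $\tilde x_\pm$. By the argument principle and integration by parts, $1/s_1+1/s_2$ changes by
$$\frac1{2\pi\mathrm i}\oint s^{-2}\log\Big(1+\frac{e(s)}{\Xi(s)-x}\Big)ds,$$
where the contour is the boundary of $1/20\le|s|\le20$. Linearizing the logarithm gives $1/\tilde f-1/f=\beta(\mathcal Te+O(|e|_R^2))$ and bounds $\mathcal Te$. This proves (a).

For (b), let $s_0=\beta/\omega_0=O(\varepsilon)$. Rouché's theorem gives a unique perturbed root $\tilde s_0$ in $|s|\le\varrho$, and $\tilde s_0=O(\varepsilon)$. Comparing the two root equations gives $\tilde s_0-s_0=O(\varepsilon^2|e|_\varrho)$. The same equations give
$$d_0=-\beta\big(s_0+r(s_0)\big),\qquad\tilde d_0=-\beta\big(\tilde s_0+r(\tilde s_0)+e(\tilde s_0)-e(0)\big).$$
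Subtracting proves (b). □

Put $\delta_k=c\beta^{-k}(\hat q_k-q_k)$.

**Lemma 2.6.** *Let $1\le K\le\sqrt n$. Let $\Psi$ be analytic on $1/4\le|s|\le4$ and real on the real axis, with Laurent expansions $\Psi=\sum\psi_ks^{-k}=\sum\tilde\psi_kw^{-k}$. If $\psi_k=0$ for $k>K$, then*
$$n^2\operatorname{Var}\Big(\sum_{k=1}^K\psi_k\delta_k\Big)\le(2+C\varepsilon)\sum_{k\ge1}k\tilde\psi_k^2+\frac{C^K}n\sup|\Psi|^2.$$
*In particular, $n^2\operatorname{Var}\delta_2\le4+C\varepsilon+C/n$, and $\|\delta_k\|_{L^4}\le C^k/n$ for $k\le\sqrt n$.*

*Proof of Lemma 2.6:* Conditioning reduces variance, so we may prove the variance bound with $\tilde q_k$ in place of $\hat q_k$. Write $\mathbf y_i\mathbf y_i^\top=\boldsymbol\Sigma+\boldsymbol\Sigma^{1/2}\mathbf D_i\boldsymbol\Sigma^{1/2}$, now with $N=p$ and $M=n$. Expanding gives
$$p(\tilde q_k-q_k)=\sum_{j=1}^k\frac kj\sum_{\substack{l_1+\dots+l_j=k\\ l_i\ge1}}\mathsf U\big[\operatorname{tr}(\mathbf D_1\boldsymbol\Sigma^{l_1}\cdots\mathbf D_j\boldsymbol\Sigma^{l_j})\big].$$
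Apply Lemma 2.3(a), using $(n)_j=n^j(1+O(j^2/n))$ and $c^j\le\beta^{k+k'}$ for $j\le\min(k,k')$. We obtain
$$n^2\operatorname{Cov}(\delta_k,\delta_{k'})=-2kk'\,[s^kt^{k'}]\log\mathcal N(s,t)+O(C^{k+k'}/n),$$
where the brackets extract a Taylor coefficient and
$$\mathcal N(s,t)=1-\sum_{l,l'\ge1}\kappa_{l+l'}s^lt^{l'}=\frac{\Xi(s)-\Xi(t)}{1/s-1/t}.$$
This is the covariance kernel of Bai and Silverstein [1], here with an error bound that is uniform in $c$ and explicit in the degree. The main term of $n^2\operatorname{Var}(\sum\psi_k\delta_k)$ is
$$-\frac2{(2\pi\mathrm i)^2}\oint\!\!\oint_{|s|=|t|=1/2}\log\mathcal N(s,t)\,d\Psi(s)\,d\Psi(t).$$

The function $\mathcal N=1-st+O(\varepsilon)$ vanishes where $w(s)w(t)=1$. Hence $\mathcal N=(1-w(s)w(t))\mathcal M$, with $\mathcal M$ analytic on $|s|,|t|\le4$. On the torus $|s|=|t|=4$ we have $\mathcal M=1+O(\varepsilon)$, and therefore also inside.

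Change variables to $w$. The factor $1-w(s)w(t)$ contributes $2\sum k\tilde\psi_k^2$, the Chebyshev form familiar from [9]. The Taylor coefficients of $\log\mathcal M$ are $O(\varepsilon2^{-k-k'})$, so this factor contributes at most $C\varepsilon\sum k\tilde\psi_k^2$.

For the last statements, take $\Psi=s^{-k}$ and $K=k$. A polynomial of degree $2k$ in normal variables satisfies $\|\cdot\|_{L^4}\le3^k\|\cdot\|_{L^2}$ (see [8, Chapter 5]). □

## 3. Finite sample performance

In this section performance is assessed by non-asymptotic bounds. The first one separates the estimation error of $\widehat{\boldsymbol\Pi}_m$ from its approximation error.

**Theorem 3.1.** *Assume (A1), (A2), $n\ge C$, $p\ge Cn$ and $2m+2\le\sqrt n$. Then*
$$\sqrt{\operatorname{Reg}(\widehat{\boldsymbol\Pi}_m,\boldsymbol\Sigma)}\le\frac{(1+C\varepsilon)\sqrt{W}}n+\frac{C^{m+1}}n\Big(\frac1{\sqrt n}+\frac m{n\varepsilon}\Big)+(C\varepsilon)^{m+1},$$
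*where*
$$W=4\frac{q_1^2}{q_2}+m(m+5)\frac{q_2^5}{q_1q_3^3}\le(m+1)(m+4).$$

*Proof of Theorem 3.1:* The bound on $W$ follows from $q_1^2\le q_2$, $q_2^2\le q_1q_3$ and $q_2^3\le q_3^2$. By Theorem 2.2 and Minkowski's inequality, we may restrict (2.3) to $\Omega$ and replace $\varphi_0^*,\varphi_i^*$ by $f_0,f(\lambda_i)$. This changes the square root of the regret by $O(1/p+e^{-n/4})$.

We have $\widehat{\mathcal K}=\mathcal K+\beta(e_1+e_2)$, where
$$e_1=\sum_{k\le K}\delta_ks^{k-1},\qquad e_2=-\sum_{k>K}\kappa_ks^{k-1}.$$
Here $|e_2|_R\le(C\varepsilon)^{2m+1}$. By Lemma 2.6, the $L^4$ norm of $|e_1|_R$ is at most $C^{m+1}/n$. For a small constant $\varrho$, that of $|e_1|_\varrho$ is at most $C/n$.

**The null space.** Lemma 2.5(b) applies except with probability $O(n^{-4})$, and clipping moves $\hat d_0$ towards $d_0$. Thus
$$\sqrt{q_2}\,\|\hat\alpha_0-f_0\|_{L^2}\le\frac1n\Big(\frac{2q_1}{\sqrt{q_2}}+C\varepsilon+\frac Cn\Big)+(C\varepsilon)^{m+1}.$$
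Since $A_{0,2}\le pq_2$, this gives the first term of $W$. If $m=0$, the terms $i\ge1$ of (2.3) sum to $O(\varepsilon^2)$, and the proof is complete. Assume from now on that $m\ge1$.

**Linearization.** Let $\Omega'=\Omega\cap\{|e_1|_R\le\varepsilon C_1^{-m}\}$, with $C_1$ a large constant. By Markov's inequality, $\Omega\setminus\Omega'$ contributes at most $\varepsilon^2(C^m/n\varepsilon)^4$ to the terms $i\ge1$. This is within the stated bound.

On $\Omega'$, Lemma 2.5(a) applies. Regard the projections as maps from bounded analytic functions on $|x|\le10$ to bounded functions on $|x|\le7$. Their definition gives $\|\widehat{\mathcal P}\|\le C^m$ and $\|\widehat{\mathcal P}-\mathcal P\|\le C^m|e_1+e_2|_R$.

The function $\lambda(f-\hat\alpha_0)/(cq_1)$ is analytic and bounded on a disc $|y|\le1/(C\varepsilon)$. Taylor expansion in $y$ shows that
$$f-\hat\alpha_0\ \text{ is within }(C\varepsilon)^m\text{ of }V_m\text{ on }|x|\le10.\tag{3.1}$$
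Since $\widehat{\mathcal P}$ fixes $V_m$, we get on $|x|\le7$
$$\hat\alpha_0+\widehat{\mathcal P}(\hat f-\hat\alpha_0)-f=-\beta\,\mathcal P(f^2\mathcal Te_1)+O\big(C^m|e_1|_R^2/\varepsilon^2+(C\varepsilon)^m\big).\tag{3.2}$$
The right-hand side is small on $\Omega'$, so the second safeguard is inactive. The terms $i\ge1$ have total weight $O(\varepsilon^2)$. Hence the remainder in (3.2) adds at most $C^m/(n^2\varepsilon)+(C\varepsilon)^{m+1}$ to the square root of the regret.

**The linear term.** Put $g=(q_3/q_2)^2f^2\lambda/(cq_1)$, which equals $1+O(\varepsilon)$ on $|x|\le10$. Then
$$\mathcal P(f^2\mathcal Te_1)=(q_2/q_3)^2\sum_{j<m}\zeta_j\phi_j,\qquad\zeta_j=\langle g\,\mathcal Te_1,U_j\rangle.$$
We have $\varepsilon^2\beta^2=q_2$ and $\|\zeta_j\|_{L^4}\le C^m/n$. By Theorem 2.2, (2.6), (2.15) and the Cauchy-Schwarz inequality, the linear term contributes at most
$$(1+C\varepsilon)\frac{q_2^5}{q_1q_3^3}\sum_{j<m}\mathbb E\zeta_j^2+\frac{C^m}{n^3}\tag{3.3}$$
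to the regret.

As $y$ runs through $[-2,2]$, the roots $s_1,s_2$ run through the two halves of $|w|=1$. Changing variables gives
$$\zeta_j=\frac1{2\pi\mathrm i}\oint e_1(s)\Psi_j(s)\,ds,\qquad\Psi_j=g\,\frac{dy}{dx}\,\frac{w^{-j-1}-w^{j+1}}{s^2}+\frac{\langle g,U_j\rangle}s,$$
with $x=\Xi(s)$. So $\zeta_j=\sum_{k=1}^K\psi_{jk}\delta_k$, where $\psi_{jk}$ is the coefficient of $s^{-k}$ in $\Psi_j$.

The function $\Psi_j$ continues analytically down to $|s|=C\varepsilon$, where $|w|\ge|s|/2$ and $g\,dy/dx$ is bounded. Cauchy's estimate gives $|\psi_{jk}|\le C2^j(C\varepsilon)^{k-j-3}$. Since $j<m$, removing the terms with $k>2m+2$ changes $\Psi_j$ by $O(\varepsilon)$ on $1/4\le|s|\le4$. The truncated function therefore equals
$$(w^{-j-3}-w^{j-1})(1+O(\varepsilon))+\mathbb 1_{j=0}\,w^{-1}+O(\varepsilon).$$
Both error terms are analytic on this annulus and bounded uniformly in $j$. Their Laurent coefficients in $w$ are thus $O(\varepsilon3^{-|k|})$.

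Without these errors, the only negative power of $w$ is $w^{-j-3}$. Lemma 2.6 now yields
$$n^2\mathbb E\zeta_j^2\le2(j+3)(1+C\varepsilon)+C^m/n.$$
Insert this in (3.3) and use $\sum_{j<m}2(j+3)=m(m+5)$. □

The next two theorems are the matching lower bounds. The first concerns all estimators, and the second concerns polynomials whose order is too small.

**Theorem 3.2.** *Assume (A1) and (A2). For every $\delta>0$ there is $C_\delta=C_\delta(b)$ with the following property. If $m\ge0$, $p\ge C_\delta n$ and $n\varepsilon^m\ge C_\delta^{m+1}$, then*
$$\mathcal R_{n,p}\ge(1-\delta)\frac{(m+1)(m+4)}{n^2}.$$

**Theorem 3.3.** *Assume (A1) and (A2). If $m\ge1$, $p\ge Cn$ and $n\varepsilon^m\ge C^m$, then every estimator of order less than $m$ has maximal regret at least $(\varepsilon/C)^{2m}$.*

Both proofs use a family of spectra in which $m+1$ moments can be moved separately. With $U_{-1}=0$, put
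$$\chi_k(x)=\big(U_{k-3}+2\varepsilon U_{k-2}+\varepsilon^2U_{k-1}\big)(x-\varepsilon).$$

**Lemma 3.4.** *Let $L=2m+6\le\sqrt n/2$ and $L/p\le\eta<1/2$. There is a smooth family $\boldsymbol\Sigma_\vartheta$ satisfying (A1), indexed by $\vartheta=(\vartheta_2,\dots,\vartheta_{m+2})$ with Euclidean norm $|\vartheta|\le C^{-m-1}\eta n\varepsilon^m$, that has the following properties.*

*(a) At most $\eta p$ eigenvalues differ from one. The moment $q_1$ is constant, and $q_2$ changes by $\vartheta_2/n$.*

*(b) The Fisher information of $\mathbf G$ for $\vartheta_k$ is at most $\big(1+C\varepsilon+C^{m+1}(\eta+1/n)\big)/(2k)$.*

*(c) Let $f,f_0$ and the scale $x$ refer to $\vartheta=0$, and put $\mathcal E=|\vartheta|(\varepsilon+C^{m+1}\eta)$. Then*
$$n(f_0-f_{0,\vartheta})=\vartheta_2+O(\mathcal E),$$
*and, if $m\ge1$,*
$$n\varepsilon(f-f_\vartheta)=\sum_k\vartheta_k\chi_k(x)+O(\mathcal E)\quad\text{on }|x|\le10.$$

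*Proof of Lemma 3.4:* **Construction.** Take $L$ nodes $ih$, $i=1,\dots,L$, with $h=(b-1)/(L+1)$. On the circle of radius $h/2$ around the $i$-th node, the monic polynomial with these roots has modulus at least $(h/2)^L(i-1)!(L-i)!\ge C^{-L}$.

The coefficients of a monic polynomial with roots $\theta_i$ are determined by the power sums $t_k=\sum_i\theta_i^k$ through
$$\prod_i(1-\theta_iu)=\exp\Big(-\sum_{k\le L}t_ku^k/k\Big)\pmod{u^{L+1}}.$$
Changing $t_1,\dots,t_L$ by complex amounts of size at most $\tau\le1$ thus changes the polynomial by at most $\tau C^L$ on these circles. If $\tau\le C^{-L}$ with $C$ large, Rouché's theorem gives exactly one root $\theta_i$ inside each circle. The roots are analytic in $t$ and real for real $t$. Cauchy's estimate gives $|\partial\theta_i/\partial t_k|\le C^L$ on a polydisc of half this radius.

Let $\boldsymbol\Sigma_\vartheta=\mathbf I+\boldsymbol\Theta$. Here $\boldsymbol\Theta$ is diagonal, contains each $\theta_i$ with multiplicity $\nu=\lfloor\eta p/L\rfloor$, and is zero otherwise. We shift $t_k$ by $\vartheta_k/(\nu\varepsilon^k)$ for $2\le k\le m+2$, and keep the other $t_k$ with $k\le L$ fixed. This is admissible because $\nu\varepsilon^k\ge\eta n\varepsilon^m/(2L)$. Part (a) follows, and
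$$\frac{\partial(\varepsilon^l\operatorname{tr}\boldsymbol\Theta^l)}{\partial\vartheta_k}=\mathbb 1_{l=k}\quad(l\le L),\qquad\Big|\frac{\partial(\varepsilon^l\operatorname{tr}\boldsymbol\Theta^l)}{\partial\vartheta_k}\Big|\le C^l\varepsilon^{l-k}\le\varepsilon(C\sqrt\varepsilon)^l\quad(l>L).\tag{3.4}$$

**Fisher information.** The score of $\mathbf G$ is the conditional expectation of the score of $\mathbf Y$. The latter is $\sum_a(\partial\sigma_a/\partial\vartheta_k)(\|\mathbf g_a\|^2-n)/(2\sigma_a)$. By Step 1 of the proof of Theorem 2.2, the score of $\mathbf G$ equals
$$\sum_{l=1}^J\frac1{2l}\frac{\partial\operatorname{tr}\boldsymbol\Theta^l}{\partial\vartheta_k}\operatorname{tr}\mathbf H_l$$
up to a remainder. By (2.9) and $J\ge2L$, this remainder has $L^2$ norm at most $C^L\varepsilon^{-k}n^{3/2}(2b\varepsilon)^J\le C\varepsilon2^{-L}$. By (2.8) and (3.4), the terms with $l>L$ also have total norm at most $C\varepsilon2^{-L}$.

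Only the term $\varepsilon^{-k}\operatorname{tr}\mathbf H_k/(2k)$ remains. A symbol determines its matrix, so we may construct $\mathbf H_k$ from the $M\ge(1-\eta)p$ vectors $\mathbf g_a$ with $\sigma_a=1$, in place of the $\boldsymbol\xi_t$ in (2.7). Lemma 2.3(a) gives
$$\mathbb E(\operatorname{tr}\mathbf H_k)^2\le2k\,n^ke^{k^2/n}/(M)_k,$$
which proves (b).

**The shrinkage function.** With $Z=1/(\omega-1)$, we have $\sigma_aF_a=-\omega+\omega^2Z\sum_{l\ge0}\theta_a^lZ^l$. Hence $\mathcal K_\vartheta=\mathcal K+\beta e$, where, by (3.4),
$$e(s)=\frac{(1+Z)^2}{n\varepsilon\beta}\sum_k\vartheta_k(Z/\varepsilon)^{k-1}+O(\varepsilon|\vartheta|/n)\quad\text{on }|s|\le R.$$
Here $e(0)=0$, $e'(0)=\vartheta_2/(nq_2)$, $|e|_{1/4}\le C|\vartheta|/n$ and $|e|_R\le C^{m+1}|\vartheta|/n$. Since $q_2$ and $d_0$ equal $1+O(\eta)$, Lemma 2.5(b) gives the first expansion.

For $m\ge1$, the range of $\vartheta$ allows us to apply Lemma 2.5(a). Its quadratic remainder, multiplied by $n\varepsilon$, is $O(\mathcal E)$. The quantities $\varepsilon\beta$, $f$ and $\Xi$ differ by $O(\eta)$ from their values for $\boldsymbol\Sigma=\mathbf I$. So we may compute the linear term as for the identity matrix, with a further error $O(\mathcal E)$.

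For the identity matrix, put $v=Z/\varepsilon$. Then $x-\varepsilon=v+1/v$ and $s^2\Xi'(s)=-\mathcal K'(\omega)=v^2-1$. The root $v$ therefore contributes
$$(1+\varepsilon v)^2\sum_k\vartheta_k\frac{v^{k-2}}{v-v^{-1}}$$
to $n\mathcal Te$. Adding the contribution of the other root $1/v$ gives $\sum_k\vartheta_k\chi_k$. □

*Proof of Theorem 3.2:* It suffices to show that $\liminf n^2\mathcal R_{n,p}/((m+1)(m+4))\ge1$ along every sequence with $\varepsilon\to0$ and $(n\varepsilon^m)^{1/(m+1)}\to\infty$.

Take $\eta=(n\varepsilon^m)^{-1/2}$ in Lemma 3.4, so that $C^{m+1}\eta\to0$ for every $C$. Fix $B>0$, and let $\vartheta$ range over the cube $[-h,h]^{m+1}$ with $h=B\sqrt{m+2}$. This cube is eventually admissible, and $\mathcal E=o(m+2)$ on it. All estimates below are uniform on the cube.

For $\boldsymbol\Sigma=\mathbf I$ we have $x_\pm=\varepsilon\pm2$. By Lemma 2.4, $\rho$ then has density $1+O(\varepsilon)$ with respect to the semicircle law in $x-\varepsilon$. For $\boldsymbol\Sigma_\vartheta$, the function $s_z$ in (2.14) changes by $O(\eta)$. By Lemma 3.4(a), the scale $x$ differs from that for $\vartheta=0$ by a factor $1+O(h/n)$.

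Consequently there is an event $\Omega''\subset\Omega$, of probability tending to one, with two properties. On it, $\max|x_i|\le8$ in the scale for $\vartheta=0$. Moreover, the empirical Gram matrix of the functions $U_j(x_i-\varepsilon)$, $j\le m+1$, is $\mathbf I+o(1)$ in operator norm.

Given an estimator (2.1), define
$$D(\vartheta)^2=\big(n(f_0-\varphi_0)-\vartheta_2\big)^2+\frac1n\sum_i\Big(n\varepsilon\big(f(\lambda_i)-\varphi_i\big)-\sum_{k\ge3}\vartheta_kU_{k-3}(x_i-\varepsilon)\Big)^2,$$
omitting the second term if $m=0$. Let $\hat\vartheta$ minimize $D$ over the cube, and set $\hat\vartheta=0$ if $\max|x_i|>8$. This is a function of the sample eigenvalues.

Projection onto a convex set is a contraction, so $|\hat\vartheta-\vartheta|\le(1+o(1))D(\vartheta)$ on $\Omega''$. The complement of $\Omega''$ contributes $o((m+2)^2)$ to $\mathbb E_\vartheta|\hat\vartheta-\vartheta|^2$. On $\Omega''$, replacing $\chi_k(x)$ by $U_{k-3}(x-\varepsilon)$ in Lemma 3.4(c) costs $O(\varepsilon|\vartheta|)$ in the empirical norm. Now use (2.3), the lower bounds on its weights, and Theorem 2.2. They give
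$$\big(\mathbb E_\vartheta|\hat\vartheta-\vartheta|^2\big)^{1/2}\le(1+o(1))\,n\sqrt{\operatorname{Reg}(\widehat{\boldsymbol\Pi},\boldsymbol\Sigma_\vartheta)}+o(m+2).\tag{3.5}$$

Give the coordinates of $\vartheta$ independent prior densities $h^{-1}\cos^2(\pi\vartheta_k/2h)$, each with Fisher information $\pi^2/h^2$. The van Trees inequality [6] bounds the Bayes mean squared error of a coordinate from below by the reciprocal of the sum of the prior information and the average model information. By Lemma 3.4(b), the prior average of $\mathbb E_\vartheta|\hat\vartheta-\vartheta|^2$ is at least
$$\sum_{k=2}^{m+2}\frac{2k}{1+o(1)+2\pi^2/B^2}=\frac{(m+1)(m+4)}{1+o(1)+2\pi^2/B^2}.$$
Combine this with (3.5), and then let $B\to\infty$. □

*Proof of Theorem 3.3:* Take $\eta=C_2^{-m}$ in Lemma 3.4, with $C_2$ a large constant. We work in $L^2$ of the semicircle law in $x-\varepsilon$.

Since $\dim V_{m-1}=m-1$, there is a vector $\vartheta$ with $\vartheta_2=0$ and $|\vartheta|=\eta^2n\varepsilon^m$ such that $\sum_{k=3}^{m+2}\vartheta_k\chi_k$ is orthogonal to $V_{m-1}$. This function has norm at least $|\vartheta|/2$. Lemma 3.4(c) gives
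$$\operatorname{dist}(f-f_\vartheta,V_{m-1})\ge\eta^2\varepsilon^{m-1}/4,\qquad|f_0-f_{0,\vartheta}|\le\eta^2\varepsilon^m.$$
So for one of the two matrices $\boldsymbol\Sigma_0,\boldsymbol\Sigma_\vartheta$, the corresponding function $f-f_0$ is at distance at least $\eta^2\varepsilon^{m-1}/10$ from $V_{m-1}$. Fix that matrix.

As in (3.1), $f-f_0$ is uniformly within $(C\varepsilon)^{2m}$ of $V_{2m}$ on $|x|\le7$. By (2.15), there is a subset of $\Omega$ of probability at least $1/2$ on which the empirical norm on $V_{2m}$ is at least $C^{-m}$ times the uniform norm. On this event, for small $\varepsilon$, every $g\in V_{m-1}$ satisfies
$$\Big(\frac1n\sum_i\big(f_0+g(\lambda_i)-f(\lambda_i)\big)^2\Big)^{1/2}\ge C^{-m}\varepsilon^{m-1}.$$
For every real $\alpha_0$, it follows that
$$\frac12(\alpha_0-f_0)^2+\frac{\varepsilon^2}n\sum_i\big(\alpha_0+g(\lambda_i)-f(\lambda_i)\big)^2\ge\frac12\,C^{-2m}\varepsilon^{2m}.$$
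By (2.3) and Theorem 2.2, the square root of the regret is at least $(\varepsilon/C)^m-C/p$. The assumption on $n\varepsilon^m$, with a sufficiently large constant, makes the second term at most half of the first. □

*Proof of Theorem 2.1:* Note that $n\varepsilon^\mu=1$.

(i) The hypotheses say that $n\varepsilon^m\to\infty$ and $n\varepsilon^{m+1}\to0$. Theorems 3.1 and 3.2 then give matching bounds, and Theorem 3.3 excludes the lower orders.

(ii) Let $C$ be the constant of Theorem 3.1, and let $m$ be the smallest nonnegative integer with $(C\varepsilon)^{m+1}\le1/n$. Then $m\sim\mu$, while $C^m=n^{o(1)}$ and $\varepsilon=n^{-o(1)}$. Theorem 3.1 gives the upper bound. For the other assertions, apply Theorems 3.2 and 3.3 with $m=\lfloor(1-\delta)\mu\rfloor+1$, for which $n\varepsilon^m=n^{\delta-o(1)}$. The lower bound on $\mathcal R_{n,p}$ follows on letting $\delta\to0$.

(iii) For the upper bound, choose $m$ as at the start of (ii). If $\varepsilon$ is small, then $m\le2\mu$ and $C^m\le n^{1/4}$. If $m=1$, then $n\varepsilon\ge1/C$, and if $m\ge2$, then $n\varepsilon\ge\sqrt n/C$. In every case Theorem 3.1 gives a regret of $O((m+1)^2/n^2)$.

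For the lower bound, take $m=\lfloor\mu/2\rfloor$. Then $(n\varepsilon^m)^{1/(m+1)}\ge\min(n^{1/4},\varepsilon^{-1/2})$, so Theorem 3.2 applies with $\delta=1/2$. □

## 4. Summary

For normal data with a bounded population spectrum and sufficiently large $p/n$, we have determined the cost of not knowing the population eigenvalues when estimating the precision matrix. Between consecutive thresholds $p=n^{1+2/m}$, a polynomial of finite order in the Moore-Penrose inverse attains the minimax regret over all estimators, including the constant, and no smaller order attains the rate. The polynomial class of [4] therefore loses nothing asymptotically, and the order it needs is about $2\log n/\log(p/n)$.

The main tool is Theorem 2.2. It shows that the limiting shrinkage formula is within regret $O(p^{-2}+e^{-n/2})$ of the exact finite-sample optimum among equivariant estimators.

Three limitations should be noted. The proofs use normality in an essential way. The constant $C_0$ has not been optimized, and nothing is claimed for $p/n<C_0$. Finally, at the thresholds and for fixed $p/n\ge C_0$, we have determined the rate of the minimax regret but not its constant.
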